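# On the Information Limit of Byzantine-Resilient Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated distillation, clients share predictions on a public dataset, and the server defends itself against byzantine clients by robust aggregation. We ask how much of the clients' data can pass through such a defence. We consider servers that learn only from the outputs of the geometric median, of one-step centred clipping, or of a symmetric, continuous, monotone rule applied to each scalar prediction. Training is otherwise arbitrary.

For $N$ i.i.d. clients of which an $\alpha$-fraction is byzantine, we construct an attack under which the entire run carries at most $O(\Lambda/\alpha^2)$ times the information about the task held by **one** client, plus two bits. Here $\Lambda$ is logarithmic in $1/\alpha$ and in the number of values a client sends. The bound does not depend on $N$. The attack needs no private data, but it need not be computationally efficient.

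Consequently, with $n$ samples per client, every class of VC dimension $d\ge24$ has worst-case excess risk $\Omega(\min\{1,\alpha\sqrt{d/(n\Lambda)}\})$. For one such class, with $\alpha\le1/8$ and enough clients and public samples, we match this bound, while a server that sees individual reports attains $O(\alpha/\sqrt n)$. Finally, for monotone rules and a superpolynomial but subexponential number $m$ of public samples, we prove a sharp threshold for learning parities at $\sqrt{2N\log m}$ byzantine clients.

## 1 Introduction

Federated Learning (FL) is meant to let many clients learn what none of them could learn alone. In FedAVG they exchange model parameters. In distillation-based FL, or FedDistill, they send predictions on an unlabeled public dataset, and the server trains on the aggregated predictions.

Roux, Zimmer and Pokutta (2025) study FedDistill when some clients are byzantine. They argue that predictions are a weak threat vector, because each lies in a bounded, low-dimensional simplex, and they bound the gradient bias within one round by $O(\alpha)$. Yet their HIPS attack, which stays inside the convex hull of the honest predictions, damages every robust aggregation rule they test. Rules that treat each public sample separately suffer most.

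This raises a question that a bound on the bias cannot answer: *does a defended federation still benefit from the data of all its clients?* One might hope that better local training, client-side momentum or more rounds would recover whatever a single aggregation step loses. We show that for the standard defences they cannot. Our contributions are the following.

1. We prove an information limit for every protocol whose server learns only through the geometric median, one-step centred clipping, or a symmetric, continuous, monotone scalar rule. An i.i.d. federation of any size conveys as much information as $O(\Lambda/\alpha^2)$ clients at most (Theorem 1). This yields risk lower bounds for every class of VC dimension at least 24 (Corollary 2).
2. We introduce MASK, the attack behind this limit (Theorem 4). Against medians and sufficiently trimmed means of binary predictions, it stays in the attack space of HIPS. It extends to ExpGuard with geometric-median scores if the honest first-round scores are at least logarithmic (Proposition 5).
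3. For classifiers that are constant on $d$ cells, with $\alpha\le1/8$ and enough clients and public samples, we show that the excess risk bound is tight, including its logarithm. Access to individual reports removes its dependence on $d$ (Theorem 6).
4. For monotone rules and superpolynomial but subexponential public datasets, we locate a sharp threshold. Below it, two rounds of averaging learn every realizable VC class with short enough examples. Above it, parities cannot be learned even if each client holds half the data needed (Theorem 7).

**Outline.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the information limit. Section 5 presents the attack and the matching protocols. All proofs are in Appendix A.

## 2 Related Work

**Byzantine FedDistill.** Cronus (Chang et al., 2019) filters the predictions on each public sample separately. Roux et al. (2025) add ExpGuard, which reweights clients by accumulated outlier scores. Their analysis compares the server's objective with the honest objective of the same round. We instead bound what the server can learn over a whole run.

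**Byzantine FedAVG.** Yin et al. (2018) analyze the coordinate-wise median and trimmed mean, and prove the general lower bound $\Omega(\alpha/\sqrt n+\sqrt{d/(nN)})$. Medians used as one-shot mean estimators are known to lose a factor $\sqrt d$ (Lai et al., 2016). Filtering methods avoid this loss (Jain and Orlitsky, 2020; Zhu et al., 2023). Recent work studies optimal one-step robustness coefficients (Bareilles et al., 2026; Paz et al., 2026). None of these results limits what an interactive protocol can do with a given rule.

The closest impossibility result is that of Karimireddy et al. (2021) for permutation-invariant algorithms, which they circumvent with client momentum and centred clipping. Our bound includes that remedy, since it permits any client computation. The manipulation bounds of Cheu et al. (2021) and Acharya et al. (2021) require local privacy or short messages. We allow polynomially many real-valued messages at a logarithmic cost.

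**Statistical queries and privacy.** Our attack turns a defence into an adversarial statistical-query oracle (Kearns, 1998). We borrow several ideas:

- Lazy multiplicative updates are from Hardt and Rothblum (2010). Feldman (2017) uses them with a relative-entropy potential for statistical queries.
- Counting short transcripts appears in Dwork et al. (2015).
- Reducing Euclidean means to bounded scalar queries follows Feldman et al. (2017).
- The orthogonality argument for parities follows Blum et al. (1994).
- Decoding from noisy random sums goes back to Dinur and Nissim (2003).

Our two main additions are an exact masking property of robust aggregators, and an analysis that charges overfitting to the likelihood gain of the updates themselves. The latter lets the attack work from the observed reports alone, down to the exact threshold.

Abbe et al. (2021) show that averaged gradients can simulate any sample-based learner when their precision is about the inverse batch size. They reduce to statistical queries when the precision exceeds its inverse square root by a logarithmic factor. Theorem 7 locates the analogous transition in our model.

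## 3 Preliminaries

There are $N$ clients, of which $f\ge1$ are byzantine. The honest set $\mathcal H$ has size $h=N-f$, and $\alpha=f/N<1/2$. An honest client's *state* $S_i$ consists of its private dataset and its random coins. The variable $\omega$ consists of the public dataset and the server's coins. Logarithms are natural, and all maps are measurable.

**Protocols.** Each of $T$ rounds has three steps.

1. The server broadcasts any function of $\omega$ and the earlier aggregates.
2. Each client sends one report in each of $m$ *slots*. An honest report is any function, possibly client-specific, of $S_i$ and the broadcasts so far.
3. In each slot, a defence $A$ maps the $N$ reports to one aggregate.

We write $Z$ for the list of all $mT$ aggregates. The final model is any function of $(\omega,Z)$, and there is no other communication.

In FedDistill with a sample-wise defence, a slot is a public sample. A report lies in the simplex $\Delta_c$, or in $[0,1]$ for two classes. In FedAVG with a coordinate-wise defence, a slot is a parameter. A defence applied to whole prediction tables or gradients has $m=1$.

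**Byzantine clients.** As in Roux et al. (2025), they have fixed identities, collude, and see the honest reports before sending their own. They know the protocol and receive the broadcasts. We do not restrict their computation.

**Standard defences.** We use this term for the following rules.

- *Monotone rules:* symmetric, continuous maps $A:[0,1]^N\to\mathbb R$ that are nondecreasing in every argument. Examples are the mean, the median and trimmed means. Majority voting is a post-processing of the mean. Here we set $D=1$.
- The *geometric median* (GM) of reports in a closed convex subset of $\mathbb R^D$.
- *One-step centred clipping* on $\mathbb R^D$, given by $v_0+\frac1N\sum_i\operatorname{clip}_\rho(Y_i-v_0)$. Here $\operatorname{clip}_\rho$ projects onto the ball of radius $\rho$, and $v_0,\rho$ are announced in the broadcast.

For a standard defence, put
$$\Lambda=\log(32\,mTD^2/\alpha).$$

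## 4 The Information Limit

Let $\theta$ be a learning task drawn from any prior. Given $\theta$, the honest states are i.i.d. and independent of $\omega$. The mutual information $I(\theta;S_1)$ measures what one honest client knows about the task.

**Theorem 1.** *For every protocol with a standard defence, there is an attack under which*
$$I(\theta;Z\mid\omega)\le\frac{64\Lambda}{\alpha^2}\,I(\theta;S_1)+\log4 .$$
*The attack uses the marginal law of $S_1$, but neither $\theta$ nor the private data.*

For fixed $\alpha$, recruiting more clients does not change this bound. More rounds and more public data enter only through $\Lambda$.

Theorem 1 can be inserted into information-theoretic lower bounds for centralized learning. We do so for binary classification, where the public inputs follow the same marginal as the private ones. Excess risk is the classification error minus that of the best hypothesis in the class.

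**Corollary 2.** *Fix a class of VC dimension $d\ge24$ and a protocol with a standard defence. Each honest client holds $n$ i.i.d. examples.*

1. *For some distribution and attack, the expected excess risk is at least*
$$\frac14\min\Big\{1,\frac{\alpha}{32}\sqrt{\frac d{n\Lambda}}\Big\}.$$
2. *For some realizable distribution and attack, the expected error is at least*
$$\frac14\min\Big\{1,\frac{\alpha^2(d-1)}{1024\,n\Lambda}\Big\}.$$

Thus a byzantine fraction of order $\sqrt{n\Lambda/d}$ can cause constant error, although the median itself has breakdown point $1/2$. The relevant dimension is that of the model class, however small the simplex is.

This is consistent with the $O(\alpha)$ bias bound of Roux et al. (2025). When every client knows little, a bias of order $\alpha$ is enough to cancel what the clients know together.

## 5 Attacking and Defending the Aggregation Step

### 5.1 Attacking FedDistill: MASK

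The byzantine clients try to return an aggregate that the server could have predicted without hearing from anyone. They must hit this value exactly, since otherwise its low-order digits could carry data.

We call a defence **$(K,\tau)$-maskable** if, for every law $R$ on reports, there are a value $a(R)$ and at most $K$ tests $\varphi^R_k$ with values in $[0,1]$ such that the following holds. Whenever
$$\Big|\frac1h\sum_{i\in\mathcal H}\varphi_k^R(Y_i)-\mathbb E_R\varphi_k^R\Big|\le\tau\quad\text{for all }k,\tag{1}$$
the byzantine clients can make the aggregate equal to $a(R)$.

**Lemma 3.** *The following defences are maskable.*

| Defence | Reports | $K$ | $h\tau$ |
|---|---|---|---|
| Monotone rule, any $\varepsilon\in(0,1)$ | $[0,1]$ | $\lfloor2/(\varepsilon\alpha)\rfloor$ | $(1-\varepsilon)f/2$ |
| Geometric median | closed convex set in $\mathbb R^D$ | $8D^2$ | $f/8$ |
| One-step centred clipping | $\mathbb R^D$ | $8D^2$ | $f/8$ |
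| Mean | $\Delta_c$ | $c$ | $f/c$ |
| Any symmetric rule | alphabet of size $b$ | $b$ | $f/b$ |

The attack maintains a reference law $Q_i$ for each honest state. It revises these laws only when (1) fails, and records each revision.

> **Algorithm 1: MASK**
>
> **Input:** reference laws $Q_i$ for $i\in\mathcal H$. Start with an empty record.
>
> For each round $t$ and slot $j$, let $g_i$ map client $i$'s state to its report, given the broadcasts so far.
>
> 1. Let $R$ be the average over $i\in\mathcal H$ of the law of $g_i$ under $Q_i$.
> 2. If (1) holds, force the aggregate $a(R)$ and move to the next slot.
> 3. Otherwise, take the first violated test $k$ and the sign $s$ of its deviation. Append $(t,j,k,s)$ to the record.
> 4. Reweight each $Q_i$ by $\exp(4\tau s\,\varphi_k^R\circ g_i)$, normalize, and return to step 1.

The next theorem allows heterogeneous and even dependent clients. Write $S=(S_i)_{i\in\mathcal H}$, and let $Q$ be the product of the initial reference laws.

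**Theorem 4.** *Let the defence be $(K,\tau)$-maskable, and suppose that $\log(4mTK)\le\lambda<2h\tau^2$. If $\kappa=\mathbb E_\omega\operatorname{KL}(P_{S\mid\omega}\Vert Q)$ is finite, then MASK terminates almost surely and*
$$H(Z\mid\omega)\le\log2+\frac{\lambda\,(\kappa+\log2)}{2h\tau^2-\lambda}.\tag{2}$$

The record determines everything the server receives. Each entry costs $\lambda$ nats to describe, but raises the log-likelihood of the honest states by $2h\tau^2$. A long record would therefore compress these states more than their true law allows.

### 5.2 HIPS and ExpGuard

**Staying in the convex hull.** Suppose a monotone rule depends only on the middle $N-2f$ order statistics, as the median does. Then MASK can place every byzantine report between the smallest and largest honest report (Appendix A.1). For these rules, Theorem 1 and Corollary 2 hold even against attackers restricted to the attack space of HIPS.

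**Reputation weights.** In ExpGuard with GM scores, all client weights start at one. A client's score in a round is the sum, over public samples, of its Euclidean distances to the GM. Its weight is multiplied by the exponential of minus this score, and the server distills from the weighted mean.

**Proposition 5.** *Let reports lie in $\Delta_c$, let $N\ge64\Lambda/\alpha^2$ with $D=c$, and put $\xi=1/(8mTN)$. There is a variant of MASK with the following property. On the event that every honest first-round score is at least $\log(8cmTN^2)$, ExpGuard with GM scores outputs*
$$(1-\xi)\,a(R)+\xi\mathbf 1/c$$
*in every round and slot, where $a(R)$ is the masked GM.*

On this event, the run coincides with that of a GM protocol under MASK. The bounds of Corollary 2 therefore hold after subtracting the probability that the event fails.

### 5.3 Defending FedDistill: Matching Protocols

We first show that the excess risk bound cannot be improved in general. Below, $C$ denotes an absolute constant.

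**Theorem 6.** *Consider all binary classifiers that are constant on $d$ given cells. Let $\alpha\le1/8$, $N\ge64\Lambda/\alpha^2$ and $m\ge\max\{64d^4,\,n\lceil\log_2(2d)\rceil\}$.*

1. *There is a one-round protocol with the sample-wise median whose expected excess risk, for every distribution and attack, is at most*
$$C\alpha\sqrt{\frac d{n\min\{d,\log m\}}}.$$
2. *A server that sees the individual reports attains $C\alpha/\sqrt n$ in one round, for all sufficiently large $N$.*

Suppose also that $d\ge24$, that $\log m\le d$, and that $T/\alpha$ is polynomial in $m$. Then the optimal excess risk with monotone rules is
$$\Theta\Big(\min\Big\{1,\alpha\sqrt{\frac d{n\log m}}\Big\}\Big).$$

For monotone rules, the denominator in (2) vanishes near $f=\sqrt{2N\log m}$. This is a true threshold, including its constant.

**Theorem 7.** *Fix $\varepsilon\in(0,1)$, and suppose each private dataset can be written with $B$ bits. Let $m\to\infty$ with $T\ge2$, $\log(NBT)=o(\log m)$ and $\log m=o(N)$.*

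1. *Let $f\le(1-\varepsilon)\sqrt{2N\log m}$. For every class of VC dimension $d$, there is a two-round protocol with the sample-wise mean whose error, for every realizable distribution and attack, is*
$$O_\varepsilon\Big(\frac1n+\frac{d\log(nN)}{nN}\Big)$$
*with probability $1-o(1)$.*
2. *Let $f\ge(1+\varepsilon)\sqrt{2N\log m}$, $n\le d/2$ and $\log m=o(d)$. For a uniformly random parity on uniform inputs in $\{0,1\}^d$, MASK forces expected error at least $1/2-o(1)$ on every protocol with a monotone rule.*

For example, take $N=d^2$, $n=\lfloor d/2\rfloor$, $T=2$ and $m=\lceil e^{\log^2d}\rceil$. The optimal error on parities then jumps from $o(1)$ to $1/2-o(1)$ at a vanishing byzantine fraction.

## 6 Discussion

A defence can keep every aggregate close to the honest one and still prevent the federation from pooling its data. For the standard defences, the limit is $O(\Lambda/\alpha^2)$ times one client's information, whether clients send predictions or parameters. Going beyond it requires a different aggregation step.

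Our results have three limitations.

- The limit concerns large federations. It is vacuous for the twenty clients in the experiments of Roux et al. (2025).
- The constructions are information-theoretic. MASK and the decoders may be expensive, and the matching protocols use predictions as a code.
- We do not cover Krum or Cronus on unquantized reports, nearest-neighbour mixing, or ExpGuard with filter scores.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. ICML, 2021.
- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.
- G. Bareilles, W. Bouaziz, J. Fageot, E.-M. El-Mhamdi. Byzantine machine learning: MultiKrum and an optimal notion of robustness. arXiv:2602.03899, 2026.
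- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.
- H. Chang, V. Shejwalkar, R. Shokri, A. Houmansadr. Cronus: Robust and heterogeneous collaborative learning with black-box knowledge transfer. arXiv, 2019.
- A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P, 2021.
- I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
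- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- A. Jain, A. Orlitsky. A general method for robust learning from batches. NeurIPS, 2020.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.
- H. Paz, A. Danjou, E. M. El Mhamdi. Robust binary-compressed communication in distributed learning and the optimality of SignSGD. arXiv:2612.02170, 2026.
- C. Roux, M. Zimmer, S. Pokutta. On the Byzantine-resilience of distillation-based federated learning. ICLR, 2025. arXiv:2402.12265.
- M. Talagrand. A new look at independence. Ann. Probab., 1996.
- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.
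- B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. Jordan. Byzantine-robust federated learning with optimal statistical rates. AISTATS, 2023.

## A Theoretical Results

### A.1 Maskable Defences

There is a multiset $V_D\subset\{\pm1\}^D$ of size at most $8D^2$ whose coordinates are uniform and four-wise independent (Alon et al., 1986). For $v$ uniform in $V_D$, we have $\mathbb E\langle v,e\rangle^2=\|e\|^2$ and $\mathbb E\langle v,e\rangle^4\le3\|e\|^4$. Hölder's inequality gives
$$\|e\|/\sqrt3\le\mathbb E|\langle v,e\rangle|\le\|e\|.\tag{3}$$

**Lemma 8.** *Let $u$ map reports to the unit ball of $\mathbb R^D$. There are at most $8D^2$ tests for which (1) implies*
$$\Big\|\sum_{i\in\mathcal H}u(Y_i)-h\,\mathbb E_Ru\Big\|\le4h\tau .$$

*Proof.* The convex body $\{\mathbb E_v[b_vv]:|b_v|\le1\}$ has support function $e\mapsto\mathbb E|\langle v,e\rangle|$. By (3), it contains the ball of radius $1/\sqrt3$ and lies in the unit ball.

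By the first inclusion, $u(Y)=\sqrt3\,\mathbb E_v[b_v(Y)v]$ with $|b_v(Y)|\le1$; take the solution of least norm. Use the tests $(1+b_v)/2$. Under (1), the empirical mean of each $b_v$ is within $2\tau$ of its mean under $R$. By the second inclusion, the mean of $u$ deviates by at most $2\sqrt3\,\tau\le4\tau$. ∎

*Proof of Lemma 3.*

**Case 1: monotone rules.** For $k\in[N]$, round $(k-\frac{f+1}2)/h$ to a nearest multiple $\beta_k$ of $\varepsilon\alpha$. Then
$$\big|h\beta_k-k+\tfrac{f+1}2\big|\le\varepsilon f/2 .\tag{4}$$
Set $r_k=0$ if $\beta_k\le0$, and $r_k=1$ if $\beta_k\ge1$. Otherwise let $r_k$ be the lower $\beta_k$-quantile of $R$, so that $R(Y<r_k)\le\beta_k\le R(Y\le r_k)$.

For the levels in $(0,1)$, use the tests $\mathbf 1\{Y<r_k\}$ and $\mathbf 1\{Y\le r_k\}$. There are at most $2/(\varepsilon\alpha)$ distinct tests. Put $a(R)=A(r_1,\dots,r_N)$.

Let $Y_{(1)}\le\dots\le Y_{(h)}$ be the honest reports, with $Y_{(k)}=0$ for $k\le0$ and $Y_{(k)}=1$ for $k>h$. We claim that
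$$Y_{(k-f)}\le r_k\le Y_{(k)}\qquad(k\in[N]).\tag{5}$$
If $\beta_k\le0$, then (4) gives $k\le f$. If $\beta_k\ge1$, it gives $k>h$. In both cases (5) is immediate. Otherwise, (1) and (4) give
$$\#\{i\in\mathcal H:Y_i\le r_k\}\ge k-f-\tfrac12,\qquad\#\{i\in\mathcal H:Y_i<r_k\}\le k-\tfrac12 .$$
Both counts are integers, so (5) follows.

The left side of (5) lists all reports when the byzantine clients send 0, and the right side lists them when they send 1. By symmetry and monotonicity, $a(R)$ lies between the two resulting aggregates. By continuity, some common byzantine report yields exactly $a(R)$.

Clipping this report to $[Y_{(1)},Y_{(h)}]$ leaves the middle $N-2f$ order statistics unchanged. This proves the claim about HIPS in Section 5.2.

**Case 2: geometric median.** Let $z$ minimize $\mathbb E_R[\|z-Y\|-\|Y\|]$ over $\mathbb R^D$. By projection, we may take $z$ in the report set. First-order optimality provides subgradients $u(Y)$ of $\|\cdot-Y\|$ at $z$ with $\mathbb E_Ru=0$.

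Use the tests of Lemma 8, so that $\|\sum_{\mathcal H}u(Y_i)\|\le f/2$. Let all byzantine clients report $z$. By convexity, the GM objective at $y$ exceeds its value at $z$ by at least $(f-f/2)\|y-z\|$. Hence $a(R)=z$ is the unique GM.

If one byzantine client reports arbitrarily instead, the coefficient is at least $f-2-f/2$. The conclusion then still holds for $f\ge5$.

**Case 3: centred clipping.** Apply Lemma 8 to $u(Y)=\operatorname{clip}_\rho(Y-v_0)/\rho$. Each byzantine client sends
$$v_0+\frac\rho f\Big(h\,\mathbb E_Ru-\sum_{\mathcal H}u(Y_i)\Big).$$
This report is not clipped, and the aggregate is $v_0+\rho(h/N)\mathbb E_Ru$.

**Case 4: mean.** Use the coordinates as tests. Each byzantine client sends $\mathbf 1/c+(h\,\mathbb E_RY-\sum_{\mathcal H}Y_i)/f$, which lies in $\Delta_c$. The aggregate is $(h\,\mathbb E_RY+f\mathbf 1/c)/N$.

**Case 5: finite alphabets.** Use the indicators of the symbols. Symbol $y$ occurs at most $\lfloor hR(y)+f/b\rfloor$ times among the honest reports. These bounds sum to at most $N$, so we can increase them in a fixed way to a histogram of total $N$. The byzantine clients supply the $f$ missing reports, and a symmetric rule depends only on the histogram. ∎

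### A.2 Bounding the Information

*Proof of Theorem 4.* Fix $\omega$, and let $U$ be the length of the record.

Between consecutive entries, each aggregate is $a(R)$, which depends only on the current reference laws and the broadcasts. Broadcasts depend only on $\omega$ and earlier aggregates. By induction, a prefix of the record determines the reference laws after its last entry, and the complete record determines $Z$.

Fix a possible prefix $\pi$ of length $\ell$. Let $L_\pi$ be the density, with respect to $Q$, of the product of the reference laws after $\pi$. This is a fixed function of $S$, and $\mathbb E_QL_\pi=1$.

Consider one update, with test $\varphi$, sign $s$ and current laws $Q_i'$. Hoeffding's lemma gives
$$\log\mathbb E_{Q_i'}e^{4\tau s\,\varphi\circ g_i}\le4\tau s\,\mathbb E_{Q_i'}[\varphi\circ g_i]+2\tau^2 .$$
If the record produced by $S$ begins with $\pi$, this test was violated with sign $s$. The update therefore adds to $\log L_\pi(S)$ at least
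$$4\tau s\Big(\sum_{\mathcal H}\varphi(Y_i)-h\,\mathbb E_R\varphi\Big)-2h\tau^2\ge2h\tau^2 .$$
By Markov's inequality, the record begins with $\pi$ with $Q$-probability at most $e^{-2h\tau^2\ell}$.

There are at most $(2mTK)^\ell$ prefixes of length $\ell$. With $\eta=2h\tau^2-\lambda$, we obtain
$$Q(U\ge\ell)\le2^{-\ell}e^{-\eta\ell},\qquad\text{and hence}\qquad\mathbb E_Qe^{\eta U}\le2 .$$
The inequality $\mathbb E_PG\le\operatorname{KL}(P\Vert Q)+\log\mathbb E_Qe^G$, averaged over $\omega$, yields
$$\mathbb EU\le(\kappa+\log2)/\eta .$$
In particular, MASK terminates almost surely.

Finally, give each sequence of $\ell$ entries the weight $\frac12(4mTK)^{-\ell}$. These weights sum to one. By Gibbs' inequality, the record has conditional entropy at most $\log2+\lambda\,\mathbb EU$. Since it determines $Z$, (2) follows. ∎

*Proof of Theorem 1.* If $N<64\Lambda/\alpha^2$, let the byzantine clients copy a fixed honest client. Then $I(\theta;Z\mid\omega)\le I(\theta;S\mid\omega)\le hI(\theta;S_1)$, which suffices.

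Otherwise, run MASK with every $Q_i$ equal to the marginal law of $S_1$. Convexity of relative entropy gives $\kappa\le hI(\theta;S_1)$, which we may assume finite.

By Lemma 3, with $\varepsilon=1/2$ in the first row, we can take $\tau=f/(8h)\ge\alpha/8$ and $K\le8D^2/\alpha$. Then $\log(4mTK)\le\Lambda\le h\tau^2$. Theorem 4 with $\lambda=\Lambda$ gives
$$I(\theta;Z\mid\omega)\le H(Z\mid\omega)\le\log4+\frac{\Lambda\kappa}{h\tau^2}\le\log4+\frac{64\Lambda}{\alpha^2}I(\theta;S_1).\qquad∎$$

*Proof of Corollary 2.* Let $x$ be uniform on $d$ shattered points, and let $\theta$ be uniform on $\{\pm1\}^d$. Labels satisfy $\mathbb E[y\mid x]=\gamma\theta_x$, where $\gamma$ is the minimum in part 1. Note that $\omega$ is independent of $\theta$.

Comparison with uniformly random labels gives $I(\theta;S_1)\le n\gamma^2$. By Theorem 1, the final classifier $\hat y$ satisfies
$$I(\theta;\hat y)\le d/16+\log4\le d/8 .$$
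Let $p_x=\Pr(\hat y(x)\ne\theta_x)$. The coordinates of $\theta$ are independent, so the inequalities of Fano and Pinsker give
$$I(\theta;\hat y)\ge\sum_xI(\theta_x;\hat y(x))\ge2\sum_x(\tfrac12-p_x)^2 .$$
The average of the $p_x$ is thus at least $1/4$. The excess risk is at least $\gamma/4$ on average over $\theta$, and hence for some $\theta$.

For part 2, let $\gamma$ be the minimum stated there. Give one shattered point mass $1-\gamma$ and a fixed label. Spread mass $\gamma$ uniformly over the other $d-1$ points, with noiseless labels $\theta_x$. Now $I(\theta;S_1)\le n\gamma\log2$. The same computation with $d-1\ge23$ coordinates gives error at least $\gamma/4$. ∎

### A.3 ExpGuard

*Proof of Proposition 5.* The assumption on $N$ implies $f\ge5$ and $f+2\le N$. In each round, $f-1$ byzantine clients report the masked table $z$. By Case 2 of Lemma 3, the GM equals $z$ whatever the last byzantine client sends. These $f-1$ clients therefore keep weight one.

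Let $p_i$ be the updated honest weights and $w$ their sum. Weights never increase, so $w\le\xi/c$ on the stated event.

Suppose the last client enters round $t$ with weight $p_0\ge e^{-(t-1)/T}$. For $p\in[p_0e^{-1/T},p_0]$, put $\nu=\xi(f-1+w+p)/p$ and define, in each slot,
$$Y_p=z+\nu\,(\mathbf 1/c-z)-\frac1p\sum_{i\in\mathcal H}p_i(Y_i-z).$$
Since $p\ge1/e$, we have $\xi/p\le\nu\le e\xi(f+1)\le1$. The coordinates of $Y_p$ sum to one and are at least $(\xi/c-w)/p\ge0$. So $Y_p$ is a valid report.

Its score satisfies
$$\sigma(p)\le\sqrt2\,m(\nu+w/p)\le\sqrt2\,em\xi(f+2)<1/T.$$
The continuous map $p\mapsto p_0e^{-\sigma(p)}$ thus sends the interval into itself and has a fixed point $p$. On reporting $Y_p$, the client receives weight exactly $p\ge e^{-t/T}$, and the weighted mean is $z+\xi(\mathbf 1/c-z)$. Induction on $t$ completes the proof. ∎

### A.4 Optimality of the Bound

*Proof of Theorem 6.* Let $\mu_a=\mathbb E[y\,\mathbf 1\{x\in\text{cell }a\}]$. For any $\hat\mu$, the classifier $\operatorname{sign}(\hat\mu)$ has excess risk at most $\|\hat\mu-\mu\|_1$.

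**Directions.** Put $k=\min\{d,\lfloor\frac12\log_2m\rfloor\}$, and split the coordinates into $k$ blocks of size at most $2d/k$. Let $V$ consist of the vectors of $V_d$ with each block multiplied by an arbitrary sign. Then $|V|\le8d^22^k\le m$. Applying (3) to each block $e_b$ of a vector $e$ gives
$$\max_{v\in V}\langle v,e\rangle\ge\sum_b\frac{\|e_b\|_2}{\sqrt3}\ge\sqrt{\frac k{6d}}\,\|e\|_1 .\tag{6}$$

**Reports.** Assign one slot to each $v\in V$. For each of its examples, a client computes the bit indicating whether $v$ classifies it correctly, and flips that bit with probability $1/4$. The sum $X$ of these bits is binomial with parameters $n$ and
$$p=\tfrac12+\tfrac14\langle v,\mu\rangle\in[\tfrac14,\tfrac34].$$
The client reports $(X+\zeta)/(n+1)$, with $\zeta$ uniform on $[0,1]$. Let $F_p$ be the continuous distribution function of this report.

By the Dvoretzky–Kiefer–Wolfowitz inequality, all honest empirical distribution functions are uniformly within $\alpha$ of their means, except with probability $2me^{-2h\alpha^2}\le\alpha/\sqrt n$. At least $N/2-f$ honest reports lie weakly on each side of the median $z$. Hence, outside the exceptional event, every slot satisfies
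$$|F_p(z)-\tfrac12|\le2\alpha\le\tfrac14 .\tag{7}$$

**Decoding.** Write $F_p(z)=\mathbb E\psi(X)$, where $\psi$ equals 1 below $x_0=\lfloor(n+1)z\rfloor$ and 0 above it. As $F_p(z)$ is nonincreasing in $p$, the values $p\in[\frac14,\frac34]$ satisfying (7) form an interval. On this interval,
$$-\partial_pF_p(z)=\frac{\mathbb E[(x_0-X)(\psi(X)-F_p(z))]}{p(1-p)}\ge\mathbb E|X-x_0|\ge\tfrac12\mathbb E|X-X'|=\Omega(\sqrt n).$$
Here $X'$ is an independent copy of $X$, and the last step compares second and fourth moments as in (3). The interval therefore has length $O(\alpha/\sqrt n)$.

The server picks any $\hat\mu$ with $\|\hat\mu\|_1\le1$ that satisfies (7) in all slots. Then $|\langle v,\hat\mu-\mu\rangle|=O(\alpha/\sqrt n)$ for all $v\in V$, and (6) proves part 1.

For part 2, each client sends its $n$ pairs of cell and label in binary. The server simulates the protocol above with $V=\{\pm1\}^d$, for which the maximum in (6) is $\|e\|_1$. The exceptional probability $2^{d+1}e^{-2h\alpha^2}$ is below $\alpha/\sqrt n$ for large $N$. ∎

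### A.5 The Threshold

We use three standard facts.

- A sum of $h$ independent signs is at least $t$ with probability $e^{-(1+o(1))t^2/(2h)}$ when $\sqrt h\ll t\ll h$.
- A convex $\sigma$-Lipschitz function of independent signs deviates from its median by at least $a$ with probability at most $4e^{-a^2/(16\sigma^2)}$ (Talagrand, 1996).
- With probability $1-\delta$, every hypothesis consistent with $n'\ge2$ realizable examples has error $O((d\log n'+\log(1/\delta))/n')$ (Blumer et al., 1989).

*Proof of Theorem 7, part 1.* Here $f=o(N)$. A *candidate* $M$ assigns a $B$-bit string to $h$ clients and the symbol $\bot$ to the others. The true candidate $M^*$ lists the honest datasets. The *overlap* of $M$ and $M'$ is the number of $i$ with $M_i=M_i'\ne\bot$.

Draw an independent sign $s_i(w)$ for every client $i$ and string $w$. Put $s_i(\bot)=0$ and $G(M)=\sum_is_i(M_i)$. Let $L=\lceil m^{1-\varepsilon}\rceil$, and fix $\beta>0$ with $10\sqrt\beta<1-\sqrt{1-\varepsilon}$.

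**Step 1: separation.** Take $L$ candidates with pairwise overlaps at most $\beta h$. We show that, among them, $\max G-\min G>2f$ with probability $1-o(1)$.

Let $t=\sqrt{2h\log L}$, so that $f\le(\sqrt{1-\varepsilon}+o(1))t$. Each candidate has $G\ge t$ with probability $L^{-1+o(1)}$. Hoeffding's inequality for $G(M)+G(M')$ bounds the probability that two given candidates both do so by $L^{-2/(1+\beta)}\le L^{-2+2\beta}$. The second moment method gives $\Pr(\max G\ge t)\ge L^{-3\beta}$ for large $m$.

The maximum is convex and $\sqrt h$-Lipschitz in the signs. Talagrand's inequality therefore puts its median above $(1-5\sqrt\beta)t$. A second application shows that $\max G>f$ with probability $1-o(1)$. By symmetry, the same holds for $\min G<-f$.

**Step 2: the first round.** Draw independent signs for each of the $m$ slots. A fixed tuple as in Step 1 has range at most $2f$ in every slot with probability at most $2^{-m}$. There are at most $2^{(B+1)NL}<2^m$ tuples. We can thus fix signs for which every such tuple has range above $2f$ in some slot.

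Honest client $i$ reports $(1+s_i(M_i^*))/2$. From the mean, the server obtains $\sum_i(2Y_i-1)$, which is within $f$ of $G(M^*)$. Call a candidate *consistent* if it has this property in all slots.

The server selects a maximal family of consistent candidates with pairwise overlaps at most $\beta h$. This family has fewer than $L$ members. By maximality, some member overlaps $M^*$ in at least $k=\lceil\beta h\rceil$ positions.

**Step 3: a short list.** For each member $M$, consider the $k$-sets of clients whose datasets in $M$ are all fitted by a single hypothesis. Choose a maximal family of these sets with pairwise intersections at most $k^2/(2N)$.

If this family has $J$ sets, Cauchy–Schwarz gives
$$\frac{(Jk)^2}N\le Jk+\frac{J^2k^2}{2N},$$
so $J\le2N/k$. List one fitting hypothesis per set. Over all members, the list has at most $2NL/k\le m$ entries.

For the member that overlaps $M^*$, any $k$ common positions form a set fitted by the target. By maximality, some listed hypothesis fits more than $k^2/(2N)$ honest datasets.

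**Step 4: the second round.** The server broadcasts the list. In slot $j$, each client reports whether the $j$-th hypothesis fits its data. The hypothesis with the largest mean fits at least $k^2/(2N)-f=\Omega_\varepsilon(N)$ honest datasets.

Apply the VC bound with $\delta=4^{-N}$ to each of the at most $2^N$ sets of that many honest clients. This gives the claimed error with probability at least $1-2^{-N}$. ∎

*Proof of Theorem 7, part 2.* Fix $\delta\in(0,1)$ with $(1-\delta)^2(1+\varepsilon)>1$. Run MASK with $\tau=(1-\delta)f/(2h)$ and $K\le2N/\delta$. Under the reference law, inputs and labels are independent and uniform.

Relative to this law, a dataset labeled by the parity $\chi_\theta$ has density
$$L_\theta=\prod_{r\le n}\big(1+y_r\chi_\theta(x_r)\big).$$
The functions $L_\theta-1$ are pairwise orthogonal, with squared norms below $2^n$. For any $[0,1]$-valued function $\psi$ of one dataset, Bessel's inequality gives
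$$2^{-d}\sum_\theta(\mathbb E_\theta\psi-\mathbb E_Q\psi)^2\le2^{n-d}.\tag{8}$$

Fix $\omega$. While the record is empty, MASK evaluates at most $mTK$ fixed statistics $\frac1h\sum_{\mathcal H}\varphi(g_i(S_i))$. Averaging over the clients and their coins turns each into a function $\psi$ as in (8).

By Markov's inequality, the mean of such a statistic differs from its reference mean by more than $\delta\tau$ for at most a fraction $2^{n-d}/(\delta\tau)^2$ of the parities. Hoeffding's inequality controls the deviation from its own mean. Together,
$$\Pr(U\ge1)\le mTK\Big(\frac{2^{n-d}}{(\delta\tau)^2}+2e^{-(1-\delta)^4f^2/(2N)}\Big).$$
We have $mTK=m^{1+o(1)}$, $1/\tau=m^{o(1)}$ and $2^{n-d}=m^{-\omega(1)}$. By the choice of $\delta$, the exponential is at most $m^{-1-\Omega(1)}$. Hence $\Pr(U\ge1)=o(1)$.

When $U=0$, the output is a classifier determined by $\omega$ alone. For $x\ne0$, the label $\chi_\theta(x)$ is uniform over $\theta$, so this classifier has average error at least $(1-2^{-d})/2$. The expected error of the protocol is therefore at least $1/2-o(1)$. ∎
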